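# The Randomness Cost of Hessian-Corrected Momentum Under Hölder Hessians and Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hessian-vector products lower the cost of finding an ε-stationary point from $\varepsilon^{-4}$ to $\varepsilon^{-3}$. To avoid assuming a Lipschitz Hessian, recent methods take each product at a freshly randomized point. We determine how much of this randomness is needed when the Hessians are ν-Hölder. Our setting is distributed and dimension-free. Algorithms see only stochastic gradients and Hessian-vector products, whose noise is conditionally unbiased, obeys fixed positive variance bounds, and may depend on the past. For $0<\nu<1/2$, the best deterministic algorithm needs $\Theta(\varepsilon^{-(4+\nu)/(1+\nu)})$ rounds, even though its oracle is random. Reaching $\mathcal O(\varepsilon^{-3})$ rounds takes $\tilde\Theta(\varepsilon^{-2+2\nu})$ random bits. We find the whole trade-off between these extremes, up to a logarithmic factor in the number of bits, and attain it with a normalized error feedback method. For a class of deterministic single-client methods that includes Hessian-corrected momentum, the lower bound also holds with memoryless noise.

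## 1. Introduction

The cost of distributed training depends on how many samples each client processes and on how much it transmits. Compression with error feedback [13] reduces the second cost. Second-order information reduces the first: stochastic gradients alone require $\Theta(\varepsilon^{-4})$ samples to reach an ε-stationary point [2], whereas adding Hessian-vector products brings this down to $\Theta(\varepsilon^{-3})$ [1, 18].

The products are used to transport a gradient estimate along a step $y$, through the identity

$$\nabla f(x+y)-\nabla f(x)=\int_0^1\nabla^2 f(x+qy)\,y\,dq. \tag{1}$$

When the Hessian is Lipschitz, fixed values of $q$ suffice [1, 18]. A uniformly random $q$ gives an unbiased estimate without that assumption [17, 19].

Sadiev et al. [14] combine the randomized correction with normalization and error feedback, and obtain $\tilde{\mathcal O}(\varepsilon^{-3})$ complexity. Their algorithm draws a real number $q_t$ in every iteration. Their deep learning experiments drop the draw and evaluate the Hessian at an iterate, which is cheaper.

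One might expect the draw to be dispensable. The oracle is already random, so a deterministic algorithm can try to use its noise as a source of coins. Alternatively, a short seed might be reused throughout the run. The lower bounds of [1, 16] exclude neither possibility, since they do not distinguish deterministic methods from randomized ones. This leads to our question:

*How many random bits of its own does an algorithm need to obtain the full benefit of Hessian-vector products?*

We answer it, up to a logarithmic factor, for Hölder Hessians and martingale noise in unrestricted dimension. When the Hölder exponent is at least $1/2$, no bits are needed. Below $1/2$, polynomially many are.

## 2. Preliminaries

**Problem formulation.** There are $n$ clients, and the objective is $f=\frac1n\sum_{i=1}^n f_i$ with $f_i:\mathbb R^d\to\mathbb R$. We seek $\tilde x$ with $\mathbb E\|\nabla f(\tilde x)\|\le\varepsilon$. Norms are Euclidean for vectors and spectral for matrices.

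A *call* sends a query $(x,y)$ to one client. It returns a gradient estimate $G$ at $x$ and a product $Hy$, where $H$ is a symmetric Hessian estimate at $x$. A *round* consists of $n$ calls, addressed to clients $1,\dots,n$ in turn.

**Assumptions.** The parameters $L,L_h,\Delta,\sigma_g,\sigma_h$ are positive, and $\nu\in(0,1]$.

**Assumption 1** *We have $f(0)-\inf f\le\Delta$. Each $f_i$ is twice differentiable, and for all $x,x'$,*

$$\|\nabla^2f_i(x)\|\le L,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le L_h\|x-x'\|^\nu .$$

**Assumption 2 (Martingale noise)** *The law of $(G,H)$ may depend on the current and earlier queries and on the oracle's earlier random choices, but not otherwise on the algorithm's randomness. Conditionally on this history, a call to client $i$ at $x$ satisfies*

$$\mathbb EG=\nabla f_i(x),\quad \mathbb E\|G-\nabla f_i(x)\|^2\le\sigma_g^2,\qquad \mathbb EH=\nabla^2f_i(x),\quad \mathbb E\|H-\nabla^2f_i(x)\|^2\le\sigma_h^2 .$$

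The oracle is *memoryless* if the law depends only on $i$ and $x$. This is the usual i.i.d. model. As in [1], $G$ and $H$ need not be derivatives of a common sample loss.

**Assumption 3 (Contractive compression)** *For some $\alpha\in(0,1]$, each use of a compressor satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$, conditionally on the past.*

**Algorithms.** An algorithm *with $B$ bits* holds a uniform seed $\omega\in\{0,1\}^B$. Each query is an arbitrary Borel function of $\omega$ and all earlier answers. The output is one of the query points, and randomness used only to select it is not counted. An algorithm with $B=0$ is *deterministic*.

Let $T^*(\varepsilon,B)$ be the least number of rounds in which some algorithm with $B$ bits achieves $\mathbb E\|\nabla f(\tilde x)\|\le\varepsilon$ on all instances satisfying Assumptions 1 and 2, in all dimensions. This definition places no limit on communication. Assumption 3 is used only in the upper bound.

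Table 1: Rounds needed to find an ε-stationary point, with the problem parameters fixed. The last two rows are under Assumption 2.

| Work | Hessian | Randomness | Rounds |
|---|---|---|---|
| Tran and Cutkosky [18] | Lipschitz | fixed $q$ | $\mathcal O(\varepsilon^{-3})$ |
| Sadiev et al. [14] | bounded | one real number per iteration | $\tilde{\mathcal O}(\varepsilon^{-3})$ |
| Arjevani et al. [1], zero-respecting methods | Lipschitz | unlimited | $\Omega(\varepsilon^{-3})$ |
| **This work** | Hölder, $\nu<\frac12$ | none | $\Theta(\varepsilon^{-(4+\nu)/(1+\nu)})$ |
| **This work** | Hölder, $\nu<\frac12$ | $\varepsilon^{-\beta}$ bits, $\frac{2-\nu}{1+\nu}\le\beta\le2-2\nu$ | $\tilde\Theta(\varepsilon^{-(2+\nu-\beta)/\nu})$ |

## 3. New method and upper bound

Algorithm 1 keeps the normalized error feedback step of [14] and changes how the local estimates are formed. Within a block of $\tau$ steps, it takes products at the iterates. Once the block is complete, it replaces them by products at random points of the same segments. The path is fixed by then, so pairwise independent points suffice, and these cost only $2r$ bits. Below, $h_i(x,y)$ denotes the product returned by a new call to client $i$.

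**Algorithm 1** Normalized EF21 with replayed Hessian corrections

1. **Input:** stepsize $\gamma$ and integers $\tau\mid K\mid S$ with $K\ge2$. Set $x^0=0$ and $r=\lceil\nu^{-1}\log_2K\rceil$.
2. **For** $t=0,\dots,S-1$:
   - If $K\mid t$, let $v_i^t$ be the mean of $K$ stochastic gradients of $f_i$ at $x^t$.
   - Otherwise, if $\tau\mid t$, use $2r$ fresh bits to generate pairwise independent $q_{t-\tau},\dots,q_{t-1}$, each uniform on $2^{-r}\{0,\dots,2^r-1\}$. Set $v_i^t=v_i^{t-\tau}+\sum_{s=t-\tau}^{t-1}h_i(x^s+q_sy^s,y^s)$.
   - Otherwise, set $v_i^t=v_i^{t-1}+h_i(x^t,y^{t-1})$.
   - Set $g_i^0=v_i^0$ if $t=0$, and $g_i^t=g_i^{t-1}+\mathcal C(v_i^t-g_i^{t-1})$ otherwise.
   - With $g^t=\frac1n\sum_ig_i^t$, set $y^t=-\gamma g^t/\|g^t\|$ (zero if $g^t=0$) and $x^{t+1}=x^t+y^t$.
3. **Output** $\tilde x$ uniform on $x^0,\dots,x^{S-1}$.

**Theorem 1 (Convergence of Algorithm 1)** *Under Assumptions 1–3,*

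$$\mathbb E\|\nabla f(\tilde x)\|\le\frac{\Delta}{\gamma S}+\frac{2\sigma_g}{\sqrt{nK}}+2\sigma_h\gamma\sqrt{\frac Kn}+4L_h\gamma^{1+\nu}(\tau+\sqrt K)+\frac{21(L+\sigma_h)\gamma}{\alpha}+\frac{8\sigma_g}{\alpha K^{3/2}}.$$

*The algorithm uses at most $3S$ rounds. Apart from any randomness in the compressors, it uses at most $2rS/\tau$ bits, and none if $\tau=K$.*

Shorter blocks consume more bits and permit larger steps. The next section shows that no algorithm obtains a substantially better exchange.

## 4. Lower bounds

**Theorem 2 (Lower bound)** *Consider the instances satisfying Assumptions 1 and 2.*

*(a) There is a universal $c>0$ with the following property. Let $\ell=\log(2nT(1+L/\sigma_h))$. Then $T^*(\varepsilon,B)>T$ whenever $\varepsilon\le c\sigma_g$ and*

$$1+B+\frac{nT\varepsilon^2}{\sigma_g^2}\le\frac{c}{\ell^2}\min\left\{T,\ \frac{\Delta L}{\varepsilon^2},\ \frac{L_h\Delta^{1+\nu}}{\varepsilon^{2+\nu}T^\nu}\right\}.$$

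*(b) There is $c_\nu>0$, depending only on $\nu$, with the following property. Fix $n$ and the problem parameters, and let $\varepsilon$ be sufficiently small. Then $T^*(\varepsilon,B)>T$ whenever $T\ge\sigma_g^2/(n\varepsilon^2)$ and*

$$\left(B+\frac{nT\varepsilon^2}{\sigma_g^2}\right)T^\nu\le c_\nu\frac{L_h\Delta^{1+\nu}}{\varepsilon^{2+\nu}}. \tag{2}$$

In (2), the algorithm's bits and the oracle's noise enter through one sum: $\sigma_g^2/\varepsilon^2$ calls count as much as one bit. Together, the two theorems determine the complexity.

**Corollary 3 (The trade-off)** *Fix $n$ and the parameters in Assumptions 1 and 2. With the convention $1/0=\infty$, let*

$$\Phi(B)=\varepsilon^{-3}+\min\left\{\varepsilon^{-\frac{4+\nu}{1+\nu}},\ \left(\frac{1}{B\varepsilon^{2+\nu}}\right)^{1/\nu}\right\}.$$

*As $\varepsilon\to0$, uniformly in $B$,*

$$T^*(\varepsilon,B)=\Omega(\Phi(B))\qquad\text{and}\qquad T^*(\varepsilon,B)=\mathcal O\big(\Phi(B/\log(1/\varepsilon))\big).$$

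*If $\nu<1/2$ and $\varepsilon$ is sufficiently small, then up to factors depending only on $\nu$,*

$$T^*(\varepsilon,0)\asymp\Delta\left(\frac{L_h\sigma_g^2}{n}\right)^{\frac1{1+\nu}}\varepsilon^{-\frac{4+\nu}{1+\nu}}. \tag{3}$$

*Algorithm 1 attains both upper bounds for every fixed $\alpha$.*

For example, at $\nu=1/4$ deterministic algorithms need $\varepsilon^{-17/5}$ rounds. The first $\varepsilon^{-7/5}$ bits do not improve this order, while $\varepsilon^{-3/2}\log(1/\varepsilon)$ bits reduce it to $\varepsilon^{-3}$. Equation (3) also shows that deterministic algorithms gain only a factor $n^{1/(1+\nu)}$ from $n$ heterogeneous clients.

The separation persists for Lipschitz Hessians with a large constant. Let $\nu=1$ and $L_h=\varepsilon^{-\beta}$, with $\beta\in(1,3)$ and the other parameters fixed. For small $\varepsilon$, Theorem 2(a) applies with $B=0$ and $T=\lfloor\sqrt{L_h}\,\varepsilon^{-5/2}/\log^2(1/\varepsilon)\rfloor$. Theorem 1 with $\tau=K\asymp\varepsilon^{-2}$ and $\gamma\asymp\sqrt{\varepsilon^3/L_h}$ then gives

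$$T^*(\varepsilon,0)=\tilde\Theta\big(\sqrt{L_h}\,\varepsilon^{-5/2}\big).$$

This is the term that deterministic quadrature contributes to the upper bound of [1]. It is absent from the randomized bound of [14].

The oracle's memory can be removed for methods that always use their latest gradient. Let $n=1$ and $B=0$. Call an algorithm *cumulative* if:

- both vectors of each query are linear combinations of earlier answers;
- each query point after the first has such a representation with a nonzero coefficient on the latest gradient answer.

Hessian-corrected momentum with the product taken at the current iterate [18] is cumulative. This holds with or without normalization, for any positive stepsizes and gradient weights, including adaptive ones.

**Corollary 4 (Memoryless noise)** *Theorem 2 holds for cumulative algorithms even if only memoryless oracles are allowed. In particular, for fixed parameters they need $\Omega(\varepsilon^{-(4+\nu)/(1+\nu)})$ rounds.*

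**Idea of the proof.** A Hölder Hessian can be made uninformative at polynomially many arbitrary points of a segment. A deterministic algorithm with a noisy oracle, however, has exponentially many trajectories, and the function must be fixed before the noise is drawn.

We therefore give each trajectory its own segments. When the oracle reveals a new descent direction, it tilts that direction slightly, in a way that encodes the history. The tilt is small enough to hide in the noise. The objective then multiplies the tilt angle until different histories point in orthogonal directions, so each history can be treated separately. To reveal one more direction, the algorithm must make many queries, get lucky with the gradient noise, or expose one bit of its seed.

## 5. Conclusion

Under martingale noise and in unrestricted dimension, the $\varepsilon^{-3}$ rate requires internal randomness exactly when the Hölder exponent of the Hessian is below $1/2$. In that range, $\tilde\Theta(\varepsilon^{-2+2\nu})$ bits are necessary and sufficient.

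Our hard instances have very large dimension. The lower bound does not cover exact products, access to full Hessian matrices, or oracles required to differentiate a single i.i.d. sample loss. For memoryless noise, we prove it only for cumulative algorithms. The general memoryless case remains open, as does the logarithmic gap in the number of bits.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[3] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *Journal of Complexity*, 2015.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

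[5] E. M. Chayti and M. Fakhouri. RanSOM: Second-order momentum with randomized scaling for constrained and unconstrained optimization. arXiv:2602.06824, 2026.

[6] B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 1989.

[7] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[8] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[9] J. Guan and A. M.-C. So. On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120, 2026.

[10] S. Heinrich, E. Novak, and H. Pfeiffer. How many random bits do we need for Monte Carlo integration? In *Monte Carlo and Quasi-Monte Carlo Methods 2002*, Springer, 2004.

[11] W. M. Hoza and A. R. Klivans. Preserving randomness for adaptive algorithms. *RANDOM*, 2018.

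[12] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

[13] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[14] A. Sadiev, Y. Demidovich, I. Sokolov, G. Malinovsky, S. Khirirat, and P. Richtárik. Parameter-agnostic error feedback enhanced with Hessian-corrected momentum.

[15] A. Sadiev, Y. Demidovich, I. Sokolov, G. Malinovsky, S. Khirirat, and P. Richtárik. Improved convergence in parameter-agnostic error feedback through momentum. arXiv:2511.14501, 2025.

[16] A. Sadiev, P. Richtárik, and I. Fatkhullin. Second-order optimization under heavy-tailed noise: Hessian clipping and sample complexity limits. arXiv:2510.10690, 2025.

[17] S. Salehkaleybar, S. Khorasani, N. Kiyavash, N. He, and P. Thiran. Momentum-based policy gradient with second-order information. *TMLR*, 2024.

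[18] H. Tran and A. Cutkosky. Better SGD using second-order momentum. *NeurIPS*, 2022.

[19] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank-Wolfe. *AISTATS*, 2020.

[20] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix A. Related work

**Hessian corrections.** Deterministic quadrature for (1) is analyzed in [1, 18], and random evaluation points in [14, 16, 17, 19]. Both variants are combined with error feedback in [15], where only the deterministic one needs a Lipschitz Hessian. RanSOM [5] avoids the auxiliary point by randomizing the step length, so it still draws a random number in every iteration.

**Lower bounds.** Our construction builds on the antisymmetric chain of Carmon et al. [4] and on the rare revelation of directions in Arjevani et al. [1, 2]. We also follow [2, 4] in using a random embedding to handle arbitrary algorithms. The new ingredients are the tree of histories, the tilted answers and their amplification.

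**Determinism.** Randomization is known to be essential for dimension-free nonsmooth nonconvex optimization [12]. Guan and So [9] prove deterministic hardness of Goldstein second-order stationarity by altering the Hessian near the query points. These works use exact oracles, against which a deterministic algorithm has a single trajectory.

**Random bits.** The gap between deterministic and randomized integration of Hölder functions goes back to Bakhvalov [3], as does the use of bumps that avoid the quadrature nodes. Few bits suffice for a single integral [10]. Reuse of randomness across adaptively chosen estimates is studied in [11]. Algorithm 1 uses two-point sampling [6], the periodic and nested resets of [8, 20], and the descent inequality for normalized steps [7, 14].

## Appendix B. Our contributions

- **A lower bound that depends on the number of random bits.** Theorem 2 applies to all algorithms in the model of Section 2. For $\nu<1/2$ and few bits, it exceeds the $\Omega(\varepsilon^{-3})$ bound of [1] by a power of $1/\varepsilon$.
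- **A matching method.** Algorithm 1 attains the trade-off with compressed messages, up to a logarithmic factor in the number of bits. In the deterministic case there is no logarithmic gap.
- **Memoryless noise.** Corollary 4 shows that, for $\nu<1/2$, no deterministic tuning of single-client Hessian-corrected momentum at the current iterate recovers the $\varepsilon^{-3}$ rate.

## Appendix C. Technical Lemmas

Throughout the proofs, $C$ denotes a universal constant that may change between occurrences. Write $\hat z=z/\|z\|$ and $P(z)=z/\sqrt{1+\|z\|^2}$, and use $P$ for scalars as well. The derivatives of orders one to three of $P$ are bounded independently of the dimension. On $\{\|z\|\ge1\}$, the same is true of $\|z\|$ and $\hat z$.

**Lemma 5 (Gates)** *There is a smooth function $\Psi$ with the following property. For every integer $N\ge1$ and every $A\subset\mathbb R$ with $|A|\le N$, there is a smooth $\Gamma_A:\mathbb R\times[-1,1]\to\mathbb R$ such that:*

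1. *$\Gamma_A(a,b)=0$ for $a\le1$, $\Gamma_A(a,b)=\Psi(6)+b$ for $a\ge6$, and $\partial_a\Gamma_A\ge0$ everywhere.*
2. *$\Gamma_A(a,0)=\Psi(a)$. The function $\psi_A=\partial_b\Gamma_A(\cdot,0)$ satisfies $0\le\psi_A\le1$, $0\le\psi_A'\le C$, and $\psi_A'=0$ on $A$.*
3. *$\Gamma_A$ and its first two derivatives are bounded by $C$. Its third derivatives are bounded by $CN$.*

**Proof** Fix a smooth probability density $\kappa$ supported in $(-1,1)$, and let $C_0=4\max\kappa$. Fix a smooth nondecreasing $\Psi$ that vanishes on $(-\infty,1]$, is constant on $[6,\infty)$, and has $\Psi'\ge C_0$ on $[2,5]$.

Split $[3,4]$ into $2N$ equal intervals. Let $t_1,\dots,t_N$ be the centers of the first $N$ whose interiors miss $A$. Define $\psi$ by $\psi(3)=0$ and

$$\psi'(a)=4\sum_{j=1}^N\kappa\big(4N(a-t_j)\big).$$

Then $\psi$ increases from $0$ to $1$ on $[3,4]$, with $\psi'\le C_0$, $|\psi''|\le CN$, and $\psi'=0$ on $A$. Put

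$$\Gamma_A=\Psi(a)+I(a,b),\qquad I(a,b)=b\int\psi(a+bs)\kappa(s)\,ds .$$

This is the standard extension by mollification at scale $|b|$.

The derivative $\partial_aI$ is at most $C_0$ in absolute value and vanishes unless $a\in[2,5]$. This gives the first claim. The second holds with $\psi_A=\psi$. Finally, integration by parts gives

$$\partial_aI=-\int\psi(a+bs)\kappa'(s)\,ds,\qquad \partial_bI=-\int\psi(a+bs)\,s\kappa'(s)\,ds .$$

Differentiating these formulas once and twice gives the third claim. ■

We write $\Gamma_\circ$ for the function obtained with $N=1$ and $A=\emptyset$.

**Lemma 6 (Angle multiplication)** *Let $e$ be a unit vector and $\rho\ge2$ an integer. There is a smooth map $R_e$ of the unit sphere to itself such that*

$$R_e(\cos\vartheta\,e+\sin\vartheta\,e')=\cos(\rho\vartheta)\,e+\sin(\rho\vartheta)\,e'$$

*for every unit $e'\perp e$. On $\{\|z\|\ge1\}$, the $j$th derivative of $z\mapsto R_e(\hat z)$ has norm at most $C\rho^{3j}$ for $j=1,2,3$.*

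**Proof** With $t=\langle e,u\rangle$, set $R_e(u)=\mathsf T_\rho(t)e+\mathsf U_{\rho-1}(t)(u-te)$, where $\mathsf T_\rho$ and $\mathsf U_{\rho-1}$ are the Chebyshev polynomials. Their defining identities give the displayed formula. Both are bounded by $\rho$ on $[-1,1]$. By Markov's polynomial inequality, their $j$th derivatives are bounded there by $\rho^{2j+1}$. The chain rule completes the proof. ■

## Appendix D. Upper Bound

### D.1. Proof of Theorem 1

**Step 1) Resources.** Gradient batches take $S$ rounds, and replays take at most $S$. At most one further round is used per iteration. This count includes an idle round at each block boundary, so that every iterate is a query point.

To generate the $q_s$, identify the grid with the field of $2^r\ge\tau$ elements. Evaluate a uniformly random affine function at $\tau$ distinct elements. This takes $2r$ bits.

**Step 2) Estimation error.** Let $v^t=\frac1n\sum_iv_i^t$ and $\eta=L_h\gamma^{1+\nu}$, and define

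$$E_s(q)=\nabla^2f(x^s+qy^s)y^s-\big(\nabla f(x^{s+1})-\nabla f(x^s)\big).$$

We have $\int_0^1E_s=0$ and $\|E_s(q)-E_s(q')\|\le\eta|q-q'|^\nu$. Hence $\|E_s(q)\|\le\eta$ on $[0,1]$, and the grid average $\bar E_s$ satisfies $\|\bar E_s\|\le\eta2^{-r\nu}\le\eta/K$.

Let $t_0$ and $t_1$ be the largest multiples of $K$ and $\tau$, respectively, that do not exceed $t$. Then $v^t-\nabla f(x^t)$ is the sum of the oracle errors in $v^t$ and

$$\sum_{s=t_0}^{t_1-1}\big(E_s(q_s)-\bar E_s\big)+\sum_{s=t_0}^{t_1-1}\bar E_s+\sum_{s=t_1}^{t-1}E_s(1).$$

Condition on the history just before a block's bits are read. The functions $E_s$ of that block are then fixed, and its terms in the first sum are centered and pairwise independent. Consequently all terms of the first sum are orthogonal in $L^2$, both within and across blocks. The oracle errors are martingale differences. Therefore

$$\mathbb E\|v^t-\nabla f(x^t)\|\le\frac{\sigma_g}{\sqrt{nK}}+\sigma_h\gamma\sqrt{K/n}+\eta(\sqrt K+1+\tau). \tag{4}$$

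**Step 3) Compression error.** Each product has expected norm at most $\eta_1=(L+\sigma_h)\gamma$. Thus $\mathbb E\|v_i^t-v_i^{t-1}\|$ is at most:

- $2K\eta_1+2\sigma_g/\sqrt K$ when $K\mid t$;
- $2\tau\eta_1$ at the other block boundaries;
- $\eta_1$ at the remaining steps.

These bounds sum to at most $S(5\eta_1+2\sigma_gK^{-3/2})$. Assumption 3 gives

$$\mathbb E\|g_i^t-v_i^t\|\le\sqrt{1-\alpha}\,\big(\mathbb E\|g_i^{t-1}-v_i^{t-1}\|+\mathbb E\|v_i^t-v_i^{t-1}\|\big).$$

Since $g_i^0=v_i^0$ and $1-\sqrt{1-\alpha}\ge\alpha/2$, summation yields

$$\frac1S\sum_{t<S}\mathbb E\|g^t-v^t\|\le\frac2\alpha\big(5\eta_1+2\sigma_gK^{-3/2}\big). \tag{5}$$

**Step 4) Descent.** Smoothness and the triangle inequality give

$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|+2\gamma\|g^t-\nabla f(x^t)\|+L\gamma^2/2 .$$

Sum over $t$, divide by $\gamma S$, and insert (4) and (5). ■

## Appendix E. Lower Bounds

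**A chain indexed by a tree.** Fix integers $M,\rho\ge2$ and $N,k\ge1$, and put

$$m=M(k+1),\qquad\theta=\tfrac\pi2\rho^{-k}.$$

Let $\mathcal T$ be a finite tree with root $o$ and all leaves at depth $M$. Write $|v|$ for the depth of a node and $(e_v)$ for the standard basis of $\mathbb R^{\mathcal T}$. Each non-leaf node carries a set $A_v\subset\mathbb R$ of size at most $N$.

The variable is $z=(z_0,\dots,z_m)\in Z=(\mathbb R^{\mathcal T})^{m+1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[2/3,\infty)$. For $j=h(k+1)+l$ with $0\le h<M$ and $0\le l\le k$, define the *link*

$$\Lambda_j(z)=\sum_{|v|=h}\chi(\langle e_v,\hat z_j\rangle)\cdot\begin{cases}\Gamma_{A_v}\big(\|z_j\|,\langle e_v,P(z_{j+1})\rangle\big),&l=0,\\[2pt]\Gamma_\circ\big(\|z_j\|,\langle R_{e_v}(\hat z_j),P(z_{j+1})\rangle\big),&l\ge1.\end{cases}$$

It is zero for $\|z_j\|\le1$. Links with $l=0$ are *gates*, and the others are *amplifiers*. Set

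$$\Lambda(z)=\langle e_o,P(z_0)\rangle+\sum_{j<m}\Lambda_j(z),\qquad F(z)=\Lambda(-z)-\Lambda(z).$$

Let $o=v_0,\dots,v_{|v|}=v$ be the path to $v$, and let $J_v=|v|(k+1)$. Define unit vectors $u_0=e_o$ and

$$u_{h(k+1)+l}=\cos(\rho^{l-1}\theta)\,e_{v_h}+\sin(\rho^{l-1}\theta)\,e_{v_{h+1}},\qquad 0\le h<|v|,\quad 1\le l\le k+1 .$$

In particular, $u_{h(k+1)}=e_{v_h}$. Let $\Pi_v$ be the orthogonal projection onto

$$Z_v=\{(a_0u_0,\dots,a_{J_v}u_{J_v},0,\dots,0):a_j\in\mathbb R\}.$$

These subspaces increase along every path from the root.

**Lemma 7 (Properties of the chain)** *The function $F$ is smooth and has the following properties.*

*(a) $F(0)=0$. Everywhere, $|F(z)|$ and $|\langle\nabla F(z),z\rangle|$ are at most $Cm$, while $\|\nabla F\|\le Cm\rho^9$ and $\|\nabla^2F\|\le C\rho^9$. The Hessian is ν-Hölder with constant $C(N^\nu+\rho^9)$.*

*(b) The restriction of $F$ to $Z_v$ depends only on the sets carried by strict ancestors of $v$.*

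*(c) If $v$ is not a leaf, $z,\zeta\in Z_v$ and $\|\zeta\|\le1$, then*

$$\begin{aligned}\|(I-\Pi_v)\nabla F(z)\|&\le\psi_{A_v}(\|z_{J_v}\|)+Cm\theta,\\ \|(I-\Pi_v)\nabla^2F(z)\zeta\|&\le\psi'_{A_v}(\|z_{J_v}\|)+Cm\theta .\end{aligned}$$

*(d) If $v$ is not a leaf and $z\in Z_v$, there is a unit vector $u$, independent of all the sets, with $\langle\nabla F(z),u\rangle\le-c_0$. Here $c_0=37^{-3/2}/2$.*

**Proof** *(a)* At most four nodes satisfy $\langle e_v,\hat z_j\rangle\ge1/2$, so each link has at most four nonzero terms near any point. Hence $|\Lambda_j|\le C$.

By Lemmas 5 and 6, the first three derivatives of an amplifier are bounded by $C\rho^9$. Those of a gate are bounded by $C$, $C$ and $CN$. Since $\min\{1,Nt\}\le N^\nu t^\nu$, each link has a ν-Hölder Hessian with constant $C(N^\nu+\rho^9)$. Links with indices of the same parity involve disjoint blocks of variables. Summing the links therefore changes the two Hessian bounds only by a constant factor, and the other bounds by a factor $Cm$.

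Along the ray $t\mapsto tz$, the vectors $\hat z_j$ are constant. Moreover, $a\,\partial_a\Gamma_A$ is bounded and $\|DP(z_j)z_j\|\le1$. This bounds $\langle\nabla F(z),z\rangle$.

*(b)* Let $z\in Z_v$ have coordinates $(a_j)$. Links with $j>J_v$ vanish near $z$.

For a link $j=h(k+1)+l\le J_v$, the only nonzero coordinate of $u_j$ at depth $h$ is $\langle e_{v_h},u_j\rangle\ge\cos(\pi/4)>2/3$. If $a_j\le0$, the link therefore vanishes near $z$. If $a_j>0$, it equals the single term for $v_h$, with $\chi=1$, near $z$. For amplifiers we have $R_{e_{v_h}}(u_j)=u_{j+1}$. It follows that

$$\Lambda(z)=P(a_0)+\sum_{j<J_v}\Gamma_j\big(a_j,c_j'P(a_{j+1})\big)+\Psi(a_{J_v}), \tag{6}$$

where the last term is absent if $v$ is a leaf. Here $(\Gamma_j,c_j')$ is $(\Gamma_{A_{v_h}},\cos\theta)$ for gates and $(\Gamma_\circ,1)$ for amplifiers. This proves (b).

*(c)* We compute the component orthogonal to $Z_v$ of each term of $\nabla\Lambda(z)$. For the initial term it is zero.

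Consider an amplifier with $a_j>0$. The vector $P(z_{j+1})$ is parallel to $R_{e_{v_h}}(\hat z_j)$, and the latter map has constant norm one. Hence the gradient of $\langle R_{e_{v_h}}(\hat z_j),P(z_{j+1})\rangle$ with respect to $z_j$ vanishes. Its gradient with respect to $z_{j+1}$ is parallel to $u_{j+1}$, and the gradient of $\|z_j\|$ is $u_j$. Amplifiers thus contribute nothing orthogonal to $Z_v$.

A gate with $j<J_v$ contributes, in block $j+1$, the vector

$$\frac{\partial_b\Gamma_j\big(a_j,\cos\theta\,P(a_{j+1})\big)}{\sqrt{1+a_{j+1}^2}}\,\big(e_{v_h}-\cos\theta\,u_{j+1}\big).$$

The vector in parentheses has norm $\sin\theta$. The scalar factor and its first derivatives are bounded by $C$.

The gate $j=J_v$ contributes $\psi_{A_v}(a_j)e_v$ in block $j+1$.

Now $\nabla F(z)=-\nabla\Lambda(z)-\nabla\Lambda(-z)$ and $\psi_{A_v}(a)+\psi_{A_v}(-a)=\psi_{A_v}(|a|)$. This gives the first inequality. The formulas hold throughout $Z_v$, so differentiating them along $\zeta$ gives the second.

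*(d)* Regard $z$ as a point of $Z_w$ for a child $w$ of $v$, and apply (6) to $w$. Let $j$ be the first index with $|a_j|<6$. Then $j\le J_v+1<J_w$.

We have $-\partial_{a_j}F(z)=(\partial_{a_j}\Lambda)(z)+(\partial_{a_j}\Lambda)(-z)$. Link $j$ contributes a nonnegative amount to both terms. If $j=0$, the initial term contributes $2P'(a_0)$ in total. If $j\ge1$, then $|a_{j-1}|\ge6$, and link $j-1$ contributes exactly $c'_{j-1}P'(a_j)$ in total. Since $P'(a_j)\ge37^{-3/2}$ and $\cos\theta\ge1/2$, the vector $u_j$ placed in block $j$ proves the claim. ■

**Embedding.** Give each client its own sets $A_{v,i}$, and let $F_i$ be the resulting chain. Let $U:Z\to\mathbb R^d$ be a linear isometry. For a sufficiently large universal $C_1$, put

$$D=C_1m\rho^9/\theta,\qquad\phi(x)=1-\chi\Big(\frac{\|x\|}{2D}\Big),\qquad W(x)=\frac{c_0}2\sqrt{1+\|x\|^2}.$$

Define the unscaled objectives and their surrogates at a node $v$ by

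$$\bar f_i(x)=\phi(x)F_i(U^\top x)+W(x),\qquad\bar f_i^v(x)=\phi(x)F_i(\Pi_vU^\top x)+W(x).$$

Let $\bar f=\frac1n\sum_i\bar f_i$. The $j$th derivative of $\phi$ is bounded by $CD^{-j}$ for $j\le3$. Lemma 7(a) and the product rule therefore give

$$\bar f(0)-\inf\bar f\le Cm,\qquad\|\nabla^2\bar f_i\|\le C\rho^9,\qquad\|\nabla^2\bar f_i(x)-\nabla^2\bar f_i(x')\|\le C(N^\nu+\rho^9)\|x-x'\|^\nu. \tag{7}$$

By linearity of the product, we may assume that every query has $\|y\|\in\{0,1\}$. Call $(x,y)$ *$v$-aligned* if $\|x\|>2D$, or if both $U^\top x$ and $U^\top y$ lie within distance $\delta$ of $Z_v$. Write $a_v(x)=|\langle e_v,(U^\top x)_{J_v}\rangle|$.

**Lemma 8 (Aligned queries)** *There is $\delta\in(0,1)$, independent of $d$, $U$ and the sets, such that the following holds. If $|v|\le M-2$ and $(x,y)$ is $v$-aligned, then $\|\nabla\bar f(x)\|\ge c_0/4$ and*

$$\begin{aligned}\|\nabla\bar f_i(x)-\nabla\bar f_i^v(x)\|&\le\psi_{A_{v,i}}(a_v(x))+Cm\theta,\\ \|\nabla^2\bar f_i(x)y-\nabla^2\bar f_i^v(x)y\|&\le\psi'_{A_{v,i}}(a_v(x))+Cm\theta .\end{aligned}$$

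*For every child $w$ of $v$, the corresponding differences with $\bar f_i^w$ are at most $Cm\theta$.*

**Proof** If $\|x\|\ge D$, Lemma 7(a) gives

$$\langle\nabla\bar f(x),\hat x\rangle\ge\frac{c_0}{2\sqrt2}-\frac{Cm}D\ge\frac{c_0}4 .$$

If $\|x\|<D$, then $\phi=1$ near $x$. Apply Lemma 7(d) at $\Pi_vU^\top x$, with the same direction for all clients. This gives $\|\nabla\bar f(x)\|\ge c_0-C\rho^9\delta-c_0/2\ge c_0/4$ for small $\delta$.

For the remaining claims, we may assume $\|x\|\le2D$, since otherwise all the functions equal $W$ near $x$. Put $z=\Pi_vU^\top x$, $\zeta=\Pi_vU^\top y$ and $V=F_i\circ U^\top-F_i\circ\Pi_vU^\top$. By Lemma 7(a), uniformly as $\delta\to0$,

$$V(x)=o(1),\qquad\nabla V(x)=U(I-\Pi_v)\nabla F_i(z)+o(1),\qquad\nabla^2V(x)y=U(I-\Pi_v)\nabla^2F_i(z)\zeta+o(1).$$

Choose $\delta$ so that these errors are at most $\theta$. Apply the product rule to $\bar f_i-\bar f_i^v=\phi V$, and use Lemma 7(c). The terms containing derivatives of $\phi$ are at most $C(1+m\theta)/D\le Cm\theta$. This proves both inequalities for every non-leaf node at which the query is aligned.

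Finally, the query is also $w$-aligned, and $a_w(x)\le\delta<1$. The two $\psi$ terms for $w$ therefore vanish. ■

**Lemma 9 (Hard instance)** *Let $Q=1+B+nT\varepsilon^2/\sigma_g^2$. There is a universal $C_*$ with the following property. Suppose that $C_*\varepsilon\le\sigma_g$, and that some integers $\rho\ge2$ and $k\ge1$ satisfy*

$$C_*\rho^9kQ\le\frac{\Delta L}{\varepsilon^2},\qquad C_*k^2Q\,(T^\nu+\rho^9Q^\nu)\le\frac{L_h\Delta^{1+\nu}}{\varepsilon^{2+\nu}},\qquad C_*kQ\sqrt{nT}\Big(1+\frac L{\sigma_h}\Big)\le\rho^k. \tag{8}$$

*Then for every algorithm with $B$ bits and $T$ rounds, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1/2$, every query point has $\|\nabla f\|\ge4\varepsilon$.*

**Proof**

**Step 1) Parameters.** For a large universal $C_2$, chosen before $C_*$, set

$$p=\frac{C_2\varepsilon^2}{\sigma_g^2}\le1,\qquad p'=\frac1{4nT},\qquad N=\lceil T/Q\rceil,\qquad M=\lceil(4C_2+4)Q\rceil .$$

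The instance is $f_i(x)=\mu\lambda\bar f_i(x/\lambda)$, where $\mu=16\varepsilon/c_0$ and $\lambda=\Delta/(C\mu m)$, with $C$ taken from (7). Its initial gap is at most $\Delta$. Its two smoothness constants are at most

$$C\rho^9\mu/\lambda\qquad\text{and}\qquad C(N^\nu+\rho^9)\mu/\lambda^{1+\nu}.$$

We have $m=\mathcal O(kQ)$ and $N^\nu\le1+(T/Q)^\nu$. The first two conditions in (8) therefore give Assumption 1 and $\mu/\lambda\le L$.

From now on, we regard the algorithm as querying the $\bar f_i$. The permitted variances become $\sigma_g^2/\mu^2$ and $\sigma_h^2\lambda^2/\mu^2\ge\sigma_h^2/L^2$.

Each non-leaf node of $\mathcal T$ has one child for every label

$$(s,\Omega,\text{type}),\qquad 1\le s\le nT,\quad\Omega\subseteq\{0,1\}^B,\quad\text{type}\in\{\text{forced},\text{lucky}\}.$$

Write $s_v$ and $\Omega_v$ for the first two entries of the label of $v$, with $s_o=0$ and $\Omega_o=\{0,1\}^B$. The tree does not depend on $d$.

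**Step 2) Ideal answers.** The oracle keeps a current node $v$, initially $o$. Suppose that call $s$ sends $(x,y)$ to client $i$. Let $\Omega$ be the set of seeds that, given the earlier answers, would have produced all $s$ observed queries. The oracle computes $\Omega$ without seeing the seed. Let $\xi_1,\dots,\xi_{nT}$ be independent Bernoulli$(p)$ variables.

- *Forced move.* If $|\Omega|\le|\Omega_v|/2$ or $s=s_v+nN$, move to the child $w=(s,\Omega,\text{forced})$ and answer
$$\big(\nabla\bar f_i^w(x),\ \nabla^2\bar f_i^w(x)y\big).$$
- *Lucky move.* Otherwise, let $w=(s,\Omega,\text{lucky})$. If $\xi_s=1$, move to $w$ and answer
$$\big(\nabla\bar f_i^v(x)+p^{-1}(\nabla\bar f_i^w(x)-\nabla\bar f_i^v(x)),\ \nabla^2\bar f_i^v(x)y\big).$$
- *Stay.* In the remaining case, stay at $v$ and answer
$$\big(\nabla\bar f_i^v(x),\ \nabla^2\bar f_i^v(x)y\big).$$

These rules are used while $|v|\le M-2$.

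**Step 3) The sets $A_{v,i}$.** For a given $U$, we define the sets by induction on depth. If the times in the labels leading to $v$ are not increasing, the node is unreachable, and its sets are empty.

Otherwise, fix a seed $\omega$ and $s_v<s\le nT$. Run the algorithm with the three answer formulas above, making exactly the moves listed on the path to $v$ and staying at every other call. Let $\mathsf q(v,\omega,s)$ be its $s$th query.

This simulation uses only the surrogates at $v$ and its ancestors. By Lemma 7(b), it depends only on $U|_{Z_v}$ and on sets that have already been defined. In particular, it does not depend on $A_{v,i}$.

For each $s$ with $s_v<s\le\min\{s_v+nN,nT\}$, at most one sequence $(\mathsf q(v,\omega,s'))_{s_v<s'\le s}$ is shared by more than half of the seeds in $\Omega_v$. If there is one, let $(x,y)$ be its last query and $i$ the client of call $s$, and put $a_v(x)$ into $A_{v,i}$. Each client is called at most $N$ times in this range, so $|A_{v,i}|\le N$.

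By induction, $A_{v,i}$ and $\mathsf q(v,\omega,s)$ are Borel functions of $U|_{Z_v}$. In an ideal run with seed $\omega$, a call $s$ made at node $v$ has query $\mathsf q(v,\omega,s)$. If the call is not forced, more than half of $\Omega_v$ shares the run's queries. Hence

$$\psi'_{A_{v,i}}(a_v(x))=0\quad\text{at every call that is not forced}. \tag{9}$$

**Step 4) The isometry.** Draw $U$ uniformly. Conditionally on $U|_{Z_v}$, its restriction to $Z_v^\perp$ is a uniform isometry into $(UZ_v)^\perp$. Thus any vector $x$ determined by $U|_{Z_v}$ satisfies

$$\mathbb E\big[\|(I-\Pi_v)U^\top x\|^2\ \big|\ U|_{Z_v}\big]\le\frac{\dim Z}{d-\dim Z}\,\|x\|^2 .$$

Apply this to both vectors of $\mathsf q(v,\omega,s)$. Only points with $\|x\|\le2D$ matter, so the probability that this query is not $v$-aligned tends to zero as $d\to\infty$.

The number of triples $(v,\omega,s)$ is finite and independent of $d$. For large $d$, we can therefore fix one $U$ for which every $\mathsf q(v,\omega,s)$ is $v$-aligned. This fixes the functions $f_i$, before the seed or the noise is drawn.

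**Step 5) Unbiased answers.** Let $(\tilde G,\tilde Y)$ be the ideal answer to a call. The conditional mean of $\tilde G$ is $\nabla\bar f_i^w(x)$, and $\tilde Y$ does not depend on $\xi_s$. By Lemma 8 and (9), the biases

$$\beta_g=\nabla\bar f_i(x)-\mathbb E\tilde G,\qquad\beta_h=\nabla^2\bar f_i(x)y-\tilde Y$$

have norm at most $Cm\theta$. Choose a symmetric matrix $E$ with $Ey=\beta_h$ and $\|E\|=\|\beta_h\|$. A multiple of a reflection has this property. With an independent Bernoulli$(p')$ variable $\xi'_s$, the actual oracle uses

$$G=\tilde G+\frac{\xi'_s}{p'}\beta_g,\qquad H=\nabla^2\bar f_i(x)+\Big(\frac{\xi'_s}{p'}-1\Big)E .$$

Both estimates are conditionally unbiased, and the answer is the ideal one when $\xi'_s=0$. The oracle switches permanently to exact answers after some $\xi'_s=1$, on reaching depth $M-1$, or on receiving a query that no seed could have produced.

By Lemma 8, the two variances are at most

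$$\frac{(1+Cm\theta)^2}{p}+CnTm^2\theta^2\qquad\text{and}\qquad CnTm^2\theta^2 .$$

For large $C_*$, the third condition in (8) gives $CnTm^2\theta^2\le\min\{1,\sigma_h^2/L^2\}$. The gradient variance is then at most $C/p\le\sigma_g^2/\mu^2$, by the choice of $C_2$. Assumption 2 holds.

**Step 6) Counting moves.** With probability at least $1/2$, all $\xi'_s$ vanish and $\sum_s\xi_s\le4nTp$. On this event, we count the moves by their cause.

- There are at most $4nTp\le4C_2Q$ lucky moves.
- At most $T/N\le Q$ moves are forced by $s=s_v+nN$.
- At most $B\le Q$ moves are forced by $|\Omega|\le|\Omega_v|/2$, because the sets $\Omega_v$ are nested and contain the true seed.

The depth therefore never exceeds $(4C_2+2)Q\le M-2$. Every query is aligned with the current node, so Lemma 8 gives $\|\nabla f\|\ge\mu c_0/4=4\varepsilon$ at every query point. ■

### E.1. Proof of Theorem 2

The conclusion of Lemma 9 implies $\mathbb E\|\nabla f(\tilde x)\|\ge2\varepsilon$. Shorter algorithms can be padded to $T$ rounds. It remains to verify (8).

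*(a)* Take $\rho=2$ and $k=\lceil C\ell\rceil$. The hypothesis gives $Q\le T$, so the left side of the third condition is at most $C_*ke^{3\ell/2}$. This is at most $2^k$ for large $C$. The first two conditions then follow from the hypothesis for small $c$.

*(b)* Since $T\ge\sigma_g^2/(n\varepsilon^2)$, we have $Q\le2(B+nT\varepsilon^2/\sigma_g^2)$. Together with (2), this gives

$$Q=\mathcal O(\varepsilon^{-2+\nu}),\qquad T/Q=\Omega(\varepsilon^{-\nu}),\qquad T=\mathcal O(\varepsilon^{-4}).$$

Take $\rho=\lceil\varepsilon^{-\nu^2/10}\rceil$ and $k=\lceil50/\nu^2\rceil$. For small $\varepsilon$:

- The first condition holds because $\rho^9Q=o(\varepsilon^{-2})$.
- The second holds with $c_\nu=1/(4C_*k^2)$, because $\rho^9Q^\nu=o(T^\nu)$.
- The third holds because its left side is $\mathcal O(\varepsilon^{-4})$, while $\rho^k\ge\varepsilon^{-5}$. ■

### E.2. Proof of Corollary 3

**The term $\varepsilon^{-3}$.** This lower bound is due to [1], where it is proved for zero-respecting algorithms. For completeness, we adapt that argument to our algorithm class.

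In the proof of Lemma 9, take $Q=1+nT\varepsilon^2/\sigma_g^2$ and $N=1$, leave all sets empty, and make no forced moves. Mask the product with the same coin as the gradient:

$$H=\nabla^2\bar f_i(x)+(\xi_s/p-1)E_1+(\xi'_s/p'-1)E_2 .$$

Here $E_1$ and $E_2$ are multiples of reflections with

$$E_1y=(\nabla^2\bar f_i^w-\nabla^2\bar f_i^v)(x)y,\qquad E_2y=(\nabla^2\bar f_i-\nabla^2\bar f_i^w)(x)y .$$

When $\xi'_s=0$, the answer involves only $\bar f_i^v$ on a stay, and only $\bar f_i^v$ and $\bar f_i^w$ on a move. Steps 4 and 6 therefore still apply. Lemma 8 gives $\|E_1\|\le C(1+m\theta)$ and $\|E_2\|\le Cm\theta$.

Take $T=\lfloor c_1\varepsilon^{-3}\rfloor$, $\rho=\lceil\varepsilon^{-1/10}\rceil$ and $k=30$. Then $m=\mathcal O(c_1/\varepsilon)$, $\lambda=\Omega(1/c_1)$ and $nTm^2\theta^2=o(1)$. Both smoothness constants are $\mathcal O(\varepsilon\rho^9)=o(1)$. The scaled Hessian variance is $\mathcal O(\mu^2/(\lambda^2p))=\mathcal O(c_1^2)$. For small $c_1$ the instance is admissible, so $T^*(\varepsilon,B)=\Omega(\varepsilon^{-3})$ for every $B$.

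**The other lower bounds.** We now know that $T^*\ge\sigma_g^2/(n\varepsilon^2)$ for small $\varepsilon$. Hence (2) fails at $T=T^*$. One of the two terms on its left side must then exceed half of the right side. Solving for $T$ gives $T^*=\Omega(\Phi(B))$ and, for $B=0$, the lower bound in (3).

**Upper bounds.** Write $\Phi=\Phi(B/\log(1/\varepsilon))$. For a small constant $c_2$, choose:

- $K$ as the least power of two that is at least $144\sigma_g^2/(n\varepsilon^2)$;
- $\gamma=c_2/(\varepsilon\Phi)$, so that $\gamma\le c_2\varepsilon^2$;
- $S$ as the least multiple of $K$ that is at least $6\Delta/(\gamma\varepsilon)$;
- $\tau$ as the largest power of two with $\tau\le K$ and $L_h\gamma^{1+\nu}\tau\le\varepsilon/48$.

Since $\gamma^{1+\nu}\sqrt K=o(\varepsilon)$, we have $\tau\ge\sqrt K$. Each of the six terms in Theorem 1 is then at most $\varepsilon/6$, and $S=\mathcal O(\Phi)$.

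If $\tau=K$, no bits are used. This is the case whenever the minimum in $\Phi$ is attained by its first entry, because then $\gamma^{1+\nu}\le c_2\varepsilon^3$.

If $\tau<K$, then $\tau>\varepsilon/(96L_h\gamma^{1+\nu})$ and $\Phi^\nu\ge\log(1/\varepsilon)/(B\varepsilon^{2+\nu})$. The number of bits is at most

$$\frac{2rS}{\tau}=\mathcal O\left(\frac{\gamma^\nu\log(1/\varepsilon)}{\varepsilon^2}\right)=\mathcal O(c_2^\nu B),$$

which is at most $B$ for small $c_2$.

For (3), take $\tau=K$ and $\gamma=(\varepsilon/(48L_hK))^{1/(1+\nu)}$, with $K$ and $S$ defined as above. When $\nu<1/2$, we have $\gamma=o(\varepsilon^2)$. All six terms are again at most $\varepsilon/6$, and $S$ has the stated order. ■

### E.3. Proof of Corollary 4

Add coordinates to $\mathbb R^d$, orthogonal to the range of $U$, with one basis vector $b_{v,s}$ for each node $v$ and call $s$. Define $\bar f_1$ and its surrogates on the enlarged space by the same formulas. Add $\theta b_{v,s}$ to the ideal gradient answer of call $s$, where $v$ is the node after that call.

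This changes the bias and the standard deviation of $\tilde G$ by at most $\theta$. The simulated queries remain functions of $U|_{Z_v}$. The proof of Lemma 9 therefore applies unchanged.

Since $B=0$, the state $(v,s)$ after call $s$ determines the ideal history and the next query. Each ideal answer is a linear combination of the query vectors, vectors in the range of $U$, and, for the gradient, the added basis vector. By induction, the query that a cumulative algorithm makes in state $(v,s)$ is orthogonal to every $b_{v',s'}$ not issued in its own history. For $s\ge1$, its point has a nonzero component along $b_{v,s}$.

Take distinct reachable states $(v,s)$ and $(v',s')$ with $s\ge s'$. The vector $b_{v,s}$ was not issued in the history of the second state. The two query points therefore differ.

Define a memoryless oracle as follows. At the query point of each reachable state with $|v|\le M-2$, use the law of $(G,H)$ that the construction assigns to that state. At all other points, answer exactly. This oracle satisfies Assumption 2. It produces the same runs as the oracle with memory until some $\xi'_s=1$ or depth $M-1$ is reached. Step 6 of Lemma 9 and the parameter choices of Appendix E.1 complete the proof. ■
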